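# BIAS CORRECTION AT A FRONTIER BY COUNTING BOUNDARY POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Park (2002) correct for bias at an endpoint by translating the argument of a kernel, but their correction to the free disposal hull (FDH) estimator of a monotone frontier is additive. We ask whether a frontier too can be corrected inside its argument, and how far the translation must go. The answer is simple when distance is measured in boundary points. Suppose that beneath the frontier, at each output level, the data density does not increase with the inputs. With one input, the $k$th boundary point to the right of a randomly chosen input is higher than the frontier at that input with probability at least $\rho_k-1$, where $\rho_k$ is the growth rate of the $k$-step Fibonacci numbers. This holds for every monotone frontier and every sample size, even conditionally on the two marginal samples, and in that form the constant is sharp. Five steps guarantee 95% coverage and four do not. With $d$ inputs, counting chains of boundary points gives finite-sample limits at any level, calibrated in a way that does not depend on $d$. At a fixed point where the frontier has positive slopes and the density is continuous and positive, a single step gives a limiting error whose mean absolute value is at most $1/d+1/(d+1)$ times that of the FDH. No smoothing parameter is involved.

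*Key words and phrases.* Average coverage, bias correction, Fibonacci numbers, free disposal hull, productivity analysis, restricted permutations, translation.

## 1. Introduction

Hall and Park (2002) gave two translation methods for boundary problems. In one dimension they put the translation inside a kernel, and so obtained a bias estimator that always has the correct sign. For a monotone frontier $g$ they proceeded differently. They slid the linearly interpolated FDH (LFDH) estimator down into the data, and added the resulting bias estimate to it. That method needs a window of translations, a constant $\kappa\approx1.0694$ found by simulation, and a further step to restore monotonicity. Its theory is asymptotic and assumes a smooth frontier.

It is natural to try the first idea on the second problem. If $\hat g$ is the FDH estimator, then any rightward translation of its argument gives a correction of the right sign. Since $\hat g$ is a step function, the translation may be measured by the number of steps, or boundary points, that it passes. How many steps are needed to reach the frontier? One might expect the answer to depend on the slope and smoothness of $g$ and on the density of the data. We show that it obeys universal finite-sample bounds.

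Section 2 treats one input. Assume that beneath the frontier the density does not increase with the input, and choose the input at random. Then the expected number of steps that remain at or below $g$ is at most one, and the probability that $k$ steps fail to exceed $g$ is at most $2-\rho_k$, where $\rho_k^k=1+\rho_k+\cdots+\rho_k^{k-1}$. No continuity or convexity of $g$ is required. Among bounds that hold conditionally on the sets of inputs and of outputs, this one is the best possible.

Section 3 treats $d$ inputs. There we count chains of boundary points, and obtain finite-sample coverage at a random input under the same condition, or under a weaker one involving a known bound on density ratios. If the slopes of $g$ are bounded above and below, and the density is bounded below near the frontier, the intervals have length of order $n^{-1/(d+1)}$ at interior points. At a point where $g$ has positive slopes and the density is continuous and positive, the one-step estimator removes all but a fraction $O(1/d)$ of the limiting error of the FDH. That is the same order as remains when the true bias is subtracted.

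Published inference for the FDH is, as far as we know, asymptotic. It uses estimated parameters of the Weibull limit [Park, Simar and Weiner (2000), Daouia, Florens and Simar (2010)] or subsampling [Jeong and Simar (2006), Simar and Wilson (2011)]. Bădin and Simar (2009) base a bias correction on extreme order statistics. Reiß and Selk (2017) count boundary points to estimate integrals of $g$ without bias when the intensity is known, and our formula for the mean number of steps is a relative of their identity and of that of Efron (1965). Deng, Han and Zhang (2021) use the neighbouring jumps of an isotonic regression estimator to form asymptotic pivots. Calafiore (2026) gives finite-sample laws for the chance that a new observation falls outside a Pareto hull; our concern is instead the distance to the unobserved frontier.

Coverage averaged over the input is the notion used by Cai, Low and Ma (2014) and in conformal prediction [Vovk, Gammerman and Shafer (2005)]. We borrow the device of conditioning on both marginal samples from permutation tests for truncated data [Efron and Petrosian (1992)]. Fibonacci numbers are familiar there as counts of restricted permutations [Diaconis, Graham and Holmes (2001)]. Bounding the size of a tree through the degrees of its nodes is an idea from the analysis of heaps [Fredman and Tarjan (1987)]. What we add is a forest structure on the possible samples, and inequalities that hold on that forest whatever the frontier.

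## 2. One input: Translation by steps

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample with $Y_i\le g(X_i)$, where $g$ is nondecreasing. The FDH estimator is $\hat g(x)=\max\{Y_i:X_i\le x\}$, with $\max\emptyset=-\infty$. Call $(X_i,Y_i)$ a *boundary point* if $Y_i=\hat g(X_i)$. As in Hall and Park (2002), let $(X_k^{\rm R},Y_k^{\rm R})$ be the $k$th boundary point to the right of $x$. Define

$$\hat g_k(x)=\hat g(X_k^{\rm R})=Y_k^{\rm R},\tag{2.1}$$

with $\hat g_k(x)=\infty$ if there is no such point. The function $\hat g_k$ is nondecreasing and is never less than $\hat g$. We propose $[\hat g(x),\hat g_k(x))$ as an interval for $g(x)$. It can fail only at its upper end.

Suppose a boundary point to the right of $x$ has output at most $g(x)$. That output could have been produced at $x$. If it is at least as likely at $x$ as where it was seen, then moving it there gives a sample that is at least as likely as the one observed. When $k$ boundary points lie at or below $g(x)$, such moves can be combined in at least $2^k$ ways, and so this event must be rare. The work lies in controlling the overlap among the samples produced in this way.

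For point estimation we suggest

$$\check g=\hat g_1+\omega(\hat g_2-\hat g_1),\qquad \omega=(2+\log2)^{-1}.\tag{2.2}$$

This is the LFDH estimator evaluated at the translated argument $X_1^{\rm R}+\omega(X_2^{\rm R}-X_1^{\rm R})$, and is taken to be infinite if $\hat g_2$ is. It is monotone by construction. Section 5.3 shows that its limit distribution has mean zero at regular points.

## 3. Several inputs: Counting chains

**3.1. Translated estimators.** For $x,x'\in\mathbb R^d$, write $x\preceq x'$ for the coordinatewise order, and $x\prec x'$ if also $x\ne x'$. Define $\hat g$ and the boundary points as before, with $\preceq$ in place of $\le$. Let

$$\mathcal K(x,t)=\{\text{boundary points }(X_i,Y_i):X_i\succ x,\ Y_i\le t\},$$

let $K(x,t)$ be the size of this set, and put

$$\hat g_k(x)=\inf\{t:K(x,t)\ge k\}.\tag{3.1}$$

This agrees with (2.1) when $d=1$. Thus $\hat g(x)$ is the largest output among boundary points that use no more input than $x$, and $\hat g_1(x)$ is the smallest output among those that use more.

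**3.2. Confidence limits.** A *chain* is a set of boundary points whose inputs are totally ordered. The empty set counts as a chain. Given $0<\theta\le1$ and $0<\alpha<1$, define

$$C(x,t)=\sum_{\text{chains }S\subseteq\mathcal K(x,t)}\theta^{|S|},\qquad \tilde g_\alpha(x)=\inf\Big\{t:C(x,t)\ge\frac{1+\theta}{\theta\alpha}\Big\}.\tag{3.2}$$

The constant $\theta$ describes the model, through (5.1) below, and equals 1 in our main examples. A 95% upper limit is then the first height at which $\mathcal K(x,t)$ contains 40 chains, whatever the value of $d$.

To compute the limit, take the boundary points with $X_i\succ x$ in order of increasing output. Give each the score $e_i=\theta(1+\sum e_j)$, the sum being over earlier points with $X_j\prec X_i$. Stop when $1+\sum e_i$ reaches the threshold. Both $\hat g_k$ and $\tilde g_\alpha$ are nondecreasing and, where finite, are values of $\hat g$ at a translated argument.

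## 4. Numerical properties

The numbers in this section are evaluated from the formulae of Section 5. We have not run simulations.

TABLE 1. *Probability that $k$ steps fail to exceed the frontier, with one input.*

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Finite-sample bound $2-\rho_k$ | 1 | 0.382 | 0.161 | 0.072 | 0.034 |
| Constant frontier, $n\to\infty$ | 0.500 | 0.250 | 0.125 | 0.063 | 0.031 |
| Regular point, $n\to\infty$ | 0.667 | 0.254 | 0.065 | 0.012 | 0.002 |

Since also $2-\rho_7<0.01<2^{-6}$, the smallest numbers of steps that guarantee 90%, 95% and 99% coverage in Theorem 5.1 are exactly 4, 5 and 7. This is so whether coverage is conditional or not.

With one input, the limiting errors of the FDH, the LFDH and $\check g$ have second moments $2$, $8/9$ and $0.534$, in the units of Theorem 5.4. The value $8/9$ is from Hall and Park (2002). The efficiency of $\check g$ relative to the LFDH is therefore 1.66. At $n=400$, with the best window, Hall and Park found 1.72 for their correction, and 4.21 after presmoothing. So with one input the merit of $\check g$ is the absence of tuning, and not a smaller error. With 5 and 10 inputs, the mean absolute limiting error of $\hat g_1$ is at most 37% and 20% of that of the FDH.

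## 5. Theoretical properties

**5.1. Coverage in finite samples.** Let $\nu$ be a nonatomic probability measure on a Borel subset of $\mathbb R^d$, and let $g$ be a measurable nondecreasing function on that set. Assume the data are independent, with a common density $\lambda$ with respect to $\nu(dx)\,dy$ that vanishes for $y>g(x)$. Assume that

$$\lambda(x,y)\ge\theta\,\lambda(x',y)\qquad\text{whenever }x\prec x'\text{ and }y\le g(x).\tag{5.1}$$

Let $X_0$ have distribution $\nu$ and be independent of the data. Call these conditions $(\mathrm C_1)$.

Condition (5.1) holds with $\theta=1$ in each of the following cases.

(a) $Y=g(X)-U$, where $X$ has distribution $\nu$, and $U$ is independent of $X$ with a nonincreasing density on $[0,\infty)$. Half-normal and exponential inefficiencies are examples.

(b) $Y=g(X)e^{-U}$, with $g>0$ and $X,U$ as in (a).

(c) $\lambda(x,y)=\psi(y)I\{y\le g(x)\}$. This includes data uniformly distributed beneath the frontier.

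If $\lambda$ lies between positive constants $c_1$ and $c_2$ on $\{0\le y\le g(x)\}$ and vanishes elsewhere, we may take $\theta=c_1/c_2$. Some such condition is unavoidable, since a negligible amount of mass placed above $g$ changes the frontier without changing the data.

Let $\mathcal S$ be the sigma field generated by the two unordered sets $\{X_0,\dots,X_n\}$ and $\{Y_1,\dots,Y_n\}$. Let $\rho_k$ be the positive root of $\rho^k=1+\rho+\cdots+\rho^{k-1}$.

**THEOREM 5.1.** *Assume $(\mathrm C_1)$ with $d=1$ and $\theta=1$. Then for all $n,k\ge1$, with probability 1,*

$$P\{\hat g_k(X_0)\le g(X_0)\mid\mathcal S\}\le2-\rho_k.\tag{5.2}$$

*For each $k$ and each smaller constant, there are an $n$ and a model of type* (a) *for which the left side exceeds that constant with positive probability. If $g$ is constant and $Y$ is independent of $X$ in* (a), *the unconditional probability converges to $2^{-k}$ as $n\to\infty$.*

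We have $2-\rho_k=\rho_k^{-k}\sim2^{-k}$ as $k\to\infty$, so the bound is nearly sharp unconditionally as well.

**THEOREM 5.2.** *Assume $(\mathrm C_1)$, with any $d$, and put $K=K(X_0,g(X_0))$. Then for all $n\ge1$, with probability 1,*

$$E(K\mid\mathcal S)\le\theta^{-1},\qquad P\{\tilde g_\alpha(X_0)\le g(X_0)\mid\mathcal S\}\le\alpha.\tag{5.3}$$

*In case* (c), *$E(K)=P(X_i\prec X_0\text{ for some }i\ge1)$. If in addition $d=1$, then $P\{\hat g_1(X_0)\le g(X_0)\}\ge\frac12E(K)$.*

In case (c), then, exactly one boundary point is passed on average, apart from an edge effect. With one input, and with the same proviso, the first step fails to exceed the frontier at least half the time and the second at most 38.2% of the time, for every monotone $g$.

The proofs use nothing about the input space except its partial order. They apply to Poisson data, by conditioning on the number of points. They also apply to $n+1$ distinct fixed inputs with independent outputs, when $X_0$ is chosen at random from among them. In that form they bound the expected proportion of firms whose frontier value is missed by an interval computed from the other firms.

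Averaging over $X_0$ cannot be dropped from these theorems. At the left end of a constant frontier, $K(x,g(x))$ is the total number of records, which diverges.

**5.2. Length of the intervals.** Suppose the inputs lie in $[0,1]^d$, and that for positive constants $B_1,B_2,B_3,\delta_0$,

$$B_1\|x'-x\|_1\le g(x')-g(x)\le B_2\|x'-x\|_1\qquad\text{for }x\preceq x',$$

and the data have a Lebesgue density that vanishes above $g$ and is at least $B_3$ on $\{g(x)-\delta_0\le y\le g(x)\}$. Call these conditions $(\mathrm C_2)$.

**THEOREM 5.3.** *Assume $(\mathrm C_2)$. There is a constant $A=A(B_1,B_2,d)$ such that, for $k\ge1$, $0<\delta\le\delta_0$ and $x\in[Ak\delta,1-Ak\delta]^d$,*

$$P\{\hat g_k(x)-\hat g(x)>A(k+1)\delta\}\le(k+1)\exp(-B_3n\delta^{d+1}).$$

*The same bound holds with $\tilde g_\alpha$ in place of $\hat g_k$ if $(1+\theta)^{k-1}\ge(\theta\alpha)^{-1}$.*

The length is thus $O_p(n^{-1/(d+1)})$, without a logarithmic factor. This is the minimax rate for estimating a monotone boundary [Korostelev, Simar and Tsybakov (1995)]. Near the upper edge of the design, or along a flat stretch of $g$, the intervals may be long or unbounded.

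**5.3. Error at a fixed point.** We now drop (5.1). Let $x$ be an interior point of the input set. Assume that $g$ is nondecreasing, and is differentiable at $x$ with positive partial derivatives $\gamma_1,\dots,\gamma_d$. Assume that the data have a Lebesgue density that vanishes above $g$ and tends to $p_0\in(0,\infty)$ as $(x,g(x))$ is approached from beneath the frontier. Call these conditions $(\mathrm C_3)$, and call $x$ *regular*. Put $\sigma_n=\{\gamma_1\cdots\gamma_d/(np_0)\}^{1/(d+1)}$.

**THEOREM 5.4.** *Assume $(\mathrm C_3)$. Then for each $k$,*

$$\sigma_n^{-1}\big(\hat g(x)-g(x),\ \hat g_1(x)-g(x),\dots,\hat g_k(x)-g(x)\big)\to(-T,Z_1,\dots,Z_k)$$

*in distribution, where the limit is finite and its law depends only on $d$. Moreover:*

(i) *If $\tilde g_\alpha$ is computed with $\theta=1$, then $\lim_nP\{\tilde g_\alpha(x)\le g(x)\}\le\alpha$.*

(ii) *$E\max(-Z_1,0)\le E(T)/(d+1)$ and $E\max(Z_1,0)\le E(T)/d$. Hence*

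$$|E(Z_1)|\le\frac{E(T)}d,\qquad E|Z_1|\le\Big(\frac1d+\frac1{d+1}\Big)E(T).$$

(iii) *For fixed $k$ and $c>0$, $\ \limsup_{d\to\infty}P\{Z_k>cE(T)/d\}\le k^2e^{-c}$.*

(iv) *If $d=1$, the limit $Q=Z_1+\omega(Z_2-Z_1)$ corresponding to $\check g$ satisfies*

$$E(Q)=0,\qquad E(Q^2)=\tfrac23+\big(\tfrac\pi4-\tfrac{14}9\big)\omega+\tfrac{10}9\omega^2.$$

*Also, $K(x,g(x))$ converges in distribution to the law with generating function*

$$\sum_{m=0}^\infty\frac{(m+1)\,(m+1)!}{(2m+3)!!}\,\frac{z(z+1)\cdots(z+m-1)}{m!}.$$

The variable $T$ has the Weibull law of Park, Simar and Weiner (2000), with shape parameter $d+1$. Its spread is of order $E(T)/d$. Part (ii) therefore says that one step does as well, in order of magnitude, as subtracting the true bias from the FDH.

When $\theta=1$ we have $C\ge K+1$, so $\tilde g_\alpha\le\hat g_k$ for $k\ge2/\alpha-1$. By (iii), the confidence limit also overshoots by only a fraction $O_p(1/d)$ of the FDH error. All these statements concern the limit law, with $n\to\infty$ taken first. The sample size needed to approach that limit can be expected to grow quickly with $d$.

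## 6. Technical details

**6.1. A forest of samples.** With probability 1 the $n+1$ inputs are distinct, and so are the $n$ outputs. Condition on these two sets. A *placement* $\phi$ is a one-to-one map from the outputs to the inputs. It determines a dataset, and leaves one input $x(\phi)$ vacant. The vacant input is the value of $X_0$.

The joint density of $X_0$ and the data is $\prod_i\lambda(X_i,Y_i)$, with respect to a measure that is invariant under separate permutations of the inputs and of the outputs. Hence the conditional probability of $\phi$ is proportional to

$$w(\phi)=\prod_y\lambda(\phi(y),y).$$

For every placement, including those of weight zero, write $\mathcal K(\phi)$, $K(\phi)$ and $C(\phi)$ for the quantities of Section 3 at the point $(x(\phi),g(x(\phi)))$.

Given $b=(x',y)\in\mathcal K(\phi)$, let $\phi_b$ be the placement obtained by moving $y$ to $x(\phi)$, so that $x'$ becomes vacant. Call $\phi_b$ a *child* of $\phi$. There are $K(\phi)$ children, and they have three properties.

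(P1) *$w(\phi_b)\ge\theta w(\phi)$.* This is (5.1), since $x(\phi)\prec x'$ and $y\le g(x(\phi))$.

(P2) *The placements form a forest.* The set of outputs placed at inputs $\preceq x'$ is the same for $\phi$ and $\phi_b$, and $y$ is its largest member. Thus $\phi$ is recovered from $\phi_b$ by moving that largest member to the vacancy, and so no placement has two parents. There are no cycles, because the vacancy increases strictly from parent to child.

(P3) *$\phi$ and $\phi_b$ have the same boundary points with input $\succ x'$.* Indeed, for $x''\succ x'$ the move changes neither the output at $x''$ nor the set of outputs placed at inputs $\preceq x''$. Since $g(x')\ge g(x(\phi))$, it follows that $\mathcal K(\phi_b)$ contains every member of $\mathcal K(\phi)$ whose input is $\succ x'$.

By the *subtree* of $\phi$ we mean $\phi$ together with all its descendants.

**6.2. Proof of Theorem 5.1.** Write $\rho=\rho_k$ and $\beta=2-\rho$. Multiplying the equation for $\rho$ by $\rho$ gives $\rho^{k+1}=2\rho^k-1$, so that $\beta=\rho^{-k}$.

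**LEMMA 6.1.** *Let $r$ be a nondecreasing integer-valued function on $\{0,\dots,M\}$ with $j\le r(j)\le M$. Define $W_M,\dots,W_0$ by*

$$W_j=\beta-I\{r(j)\ge j+k\}+\sum_{l=j+1}^{r(j)}W_l.\tag{6.1}$$

*Then $W_j\ge\beta$ for all $j$.*

PROOF. Put $c_0=0$ and $c_i=\beta+\rho c_{i-1}$, so that $c_i=\beta(1+\cdots+\rho^{i-1})$ and $c_k=1$. Put $\ell_i=1-c_{i-1}$. Then

$$1=\ell_1\ge\cdots\ge\ell_k=\rho^{-1},\qquad 1+\ell_{i+1}=\rho\ell_i\quad(1\le i\le k).$$

We show by downward induction on $j$ that

$$\sum_{i=1}^q\ell_iW_{j+i-1}\ge c_q\qquad\text{for }1\le q\le\min\{k,\ r(j)-j+1\}.\tag{6.2}$$

The case $q=1$ is the lemma.

Fix $j$ and assume (6.2) for all larger indices, so that $W_l\ge0$ for $l>j$. Put $h=\min\{k,r(j)-j\}$ and $S_p=\sum_{i=1}^p\ell_iW_{j+i}$. We have $S_p\ge c_p$ for $0\le p\le h$. This is trivial for $p=0$, and otherwise follows from the hypothesis at $j+1$, because $r(j+1)\ge r(j)$. By (6.1) and the identity $1+\ell_{i+1}=\rho\ell_i$, the left side of (6.2) is at least

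$$\beta+\rho S_{q-1}+\sum_{i=q}^hW_{j+i}-I(h=k).\tag{6.3}$$

If $h<k$, this is at least $\beta+\rho c_{q-1}=c_q$. If $h=k$, then

$$\sum_{i=q}^kW_{j+i}\ge(S_k-S_{q-1})/\ell_q\ge(1-S_{q-1})/\ell_q.$$

Since $\rho\ge1/\ell_q$, it follows that (6.3) is at least

$$\beta+(\rho-\ell_q^{-1})c_{q-1}+\ell_q^{-1}-1=\beta+\rho c_{q-1}=c_q.\qquad\square$$

Fix a placement $\phi$. Let $\xi_0$ be its vacancy, and let $(\xi_l,\eta_l)$, $1\le l\le M$, be its boundary points to the right of $\xi_0$, in increasing order. The function

$$r(j)=\max\big[j,\ \#\{l:\eta_l\le g(\xi_j)\}\big]$$

is nondecreasing, because $g$ is. By repeated use of (P3), a member of the subtree of $\phi$ with vacancy $\xi_j$ has exactly $r(j)-j$ children, and their vacancies are $\xi_{j+1},\dots,\xi_{r(j)}$. Therefore the sum of $\beta-I(K\ge k)$ over the subtree of $\phi$ equals $W_0$, which is positive by the lemma.

Since $\theta=1$, (P1) and (P2) show that for each $t\ge0$ the set $\{\phi:w(\phi)>t\}$ is a disjoint union of subtrees. Summing over this set and integrating over $t$, we obtain

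$$\sum_\phi w(\phi)\big[\beta-I\{K(\phi)\ge k\}\big]\ge0.$$

This is (5.2).

To prove sharpness, take $\nu$ uniform on $[-1,n+1]$, $g(x)=x+k+\frac12$, and $U$ uniform on $[0,k+1]$. With positive probability the ordered inputs $x_0,\dots,x_n$ and outputs $y_1,\dots,y_n$ satisfy $|x_i-i|<\frac14$ and $|y_j-j|<\frac14$. On this event $y_j$ can be placed at $x_i$ exactly when $j-k\le i\le j$, and all such placements have equal weight.

Let $s_1<\cdots<s_p$ be the indices $j$ for which $y_j$ is not at $x_j$, and put $s_0=0$. By induction on $l$, the output $y_{s_l}$ must be at $x_{s_{l-1}}$. Hence the vacancy is $x_{s_p}$, and the only restriction is that $s_l-s_{l-1}\le k$. The number $N_i$ of placements with vacancy $x_i$ is thus the number of compositions of $i$ into parts not exceeding $k$. Each of them has $K=\min(k,n-i)$. Since $\sum_{l=1}^k\rho^{-l}=1$, the renewal theorem shows that $N_i\rho^{-i}$ has a positive limit. The left side of (5.2) is therefore

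$$\sum_{i=0}^{n-k}N_i\Big/\sum_{i=0}^nN_i\to\rho^{-k}=\beta\qquad(n\to\infty).$$

Finally, let $g$ be constant. Then $K(X_0,g(X_0))$ is the number of records at times $i+1,\dots,n$ in an independent and identically distributed sequence, where $i$ is independent of the sequence and uniform on $\{0,\dots,n\}$. For $0\le z\le1$ its generating function is

$$\frac1{n+1}\sum_{i=0}^n\prod_{j=i+1}^n\Big(1+\frac{z-1}j\Big)\to\int_0^1t^{1-z}\,dt=\frac1{2-z}.$$

The limit law gives probability $2^{-k}$ to $\{k,k+1,\dots\}$.

**6.3. Proof of Theorem 5.2.** By (P1) and (P2),

$$\theta\sum_\phi w(\phi)K(\phi)\le\sum_\phi\sum_{b\in\mathcal K(\phi)}w(\phi_b)=\sum_{\phi\text{ with a parent}}w(\phi).\tag{6.4}$$

This proves the first part of (5.3).

In case (c) a parent and its child have equal weight, so equality holds in (6.4) with $\theta=1$. A placement of positive weight has a parent exactly when some input is $\prec$ its vacancy. To construct the parent, move to the vacancy the largest output placed at such an input. That output is at most the value of $g$ at its former position, because the weight is positive. This proves the formula for $E(K)$.

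If $d=1$, then by (P3) all but possibly the last child of any placement have $K\ge1$. Summing weights over these children gives $E\max(K-1,0)\le P(K\ge1)$, that is, $E(K)\le2P(K\ge1)$.

It remains to prove the second part of (5.3). Put $m=(\theta\alpha)^{-1}$ and $s=(1+\theta)m$, so that $s-\alpha^{-1}=m$. Let $V(\phi)$ be the sum of $w\{1-\alpha^{-1}I(C\ge s)\}$ over the subtree of $\phi$. We claim that

$$V(\phi)\ge w(\phi)\min\{C(\phi),m\}.\tag{6.5}$$

Summing (6.5) over the roots of the forest gives the result.

Assume (6.5) for the children of $\phi$, if there are any. List $\mathcal K(\phi)$ as $b_1,\dots,b_K$ in order of decreasing output. Let $a_j$ be the sum of $\theta^{|S|}$ over those chains $S\subseteq\mathcal K(\phi)$ whose inputs are all $\succ$ the input of $b_j$. Among boundary points a larger input implies a larger output, so these chains lie in $\{b_1,\dots,b_{j-1}\}$. Classifying chains by their least member shows that

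$$A_j=1+\theta(a_1+\cdots+a_j)$$

is the sum of $\theta^{|S|}$ over all chains in $\{b_1,\dots,b_j\}$. Hence $a_j\le A_{j-1}$ and $A_K=C(\phi)$. Also $C(\phi_{b_j})\ge a_j$, by (P3). From (P1) and the induction hypothesis,

$$V(\phi)\ge w(\phi)\big[\Sigma-\alpha^{-1}I\{C(\phi)\ge s\}\big],\qquad \Sigma=1+\theta\sum_j\min(a_j,m).$$

If no $a_j$ exceeds $m$, then $\Sigma=C(\phi)$. Otherwise, let $j$ be the first index with $a_j>m$. Then $\Sigma\ge A_{j-1}+\theta m\ge a_j+\theta m>s$. In either case $\Sigma\ge\min\{C(\phi),s\}$.

The quantity in square brackets is therefore at least $C(\phi)$ if $C(\phi)<s$, and at least $s-\alpha^{-1}=m$ if $C(\phi)\ge s$. This proves (6.5).

**6.4. Proof of Theorem 5.3.** Put $L=(B_2d+2)/B_1$ and $A=\max(L,\ B_2dL,\ B_2d+1)$. Let $\mathbf 1=(1,\dots,1)$, and for $0\le j\le k$ define $x^j=x+jL\delta\mathbf 1$ and

$$\mathcal R_j=\{(u,y):x^j-\delta\mathbf 1\preceq u\preceq x^j,\ g(u)-\delta\le y\le g(u)\}.$$

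Each $\mathcal R_j$ has volume $\delta^{d+1}$. With probability at least $1-(k+1)\exp(-B_3n\delta^{d+1})$, all of them contain data.

On that event $\hat g(x^j)\ge g(x^j)-(B_2d+1)\delta$ for each $j$. In particular $\hat g(x)\ge g(x)-A\delta$. Let $(u^j,y^j)$ be the boundary point at which the maximum defining $\hat g(x^j)$ is attained. Then $u^j\preceq x^j$ and

$$B_1\|x^j-u^j\|_1\le g(x^j)-g(u^j)\le g(x^j)-y^j<B_1L\delta.$$

Hence $x^{j-1}\prec u^j\preceq x^j$ for $j\ge1$. These $k$ points form a chain, and their outputs are at most $g(x^k)\le t$, where $t=g(x)+Ak\delta$. Thus $K(x,t)\ge k$ and $C(x,t)\ge(1+\theta)^k$. Both assertions follow.

**6.5. Proof of Theorem 5.4.** Put $D=d+1$. Map each data point $(x',y')$ to $(u,v)$, where $u_j=\gamma_j(x_j'-x_j)/\sigma_n$ and $v=\{y'-g(x)\}/\sigma_n$. The rescaled frontier $g_n$ is nondecreasing and converges to $u_1+\cdots+u_d$, uniformly on bounded sets. On any bounded set the expected number of rescaled points stays bounded, and their intensity converges in $L^1$. The rescaled sample therefore converges there, in total variation, to a Poisson process $\mathcal Q$ of unit intensity on $\{v\le u_1+\cdots+u_d\}$.

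Let $-T$, $Z_k$ and $K(t)$ be the values of $\hat g(0)$, $\hat g_k(0)$ and $K(0,t)$ computed from $\mathcal Q$. Say that $(u',v')$ *dominates* a different point $(u,v)$ if $u'\preceq u$ and $v'\ge v$.

*Localization.* Fix $t\ge0$ and $M>t+1$. Let $\mathcal E_M$ be the event that there is a point in $[-M,0]^D$ and, for each $j$, a point with $u_j\in[0,M]$, with $u_i\in[-M,0]$ for $i\ne j$, and with $t<v\le M$. For $\mathcal Q$ we have $P(\mathcal E_M)\to1$ as $M\to\infty$.

On $\mathcal E_M$, any point with $u\succeq0$ and $v\le t$ that lies outside $[0,M]^d\times[-M,t]$ is dominated by one of those $D$ points. Hence $\hat g(0)$ and $\mathcal K(0,t)$ depend only on the points with $u\preceq M\mathbf 1$ and $v\ge-M$.

For large $n$, all such points lie in $[-DM,DM]^D$. Indeed, $v\le g_n(M\mathbf 1)\le DM$. And if some $u_j<-DM$, monotonicity would give $v\le g_n(u)\le-2M+o(1)$, contradicting $v\ge-M$. The same reasoning applies to $\mathcal Q$. So the pair $(\hat g(0),\mathcal K(0,t))$ converges in total variation, for each $t$. This gives the stated convergence, finiteness of $Z_k$ being a consequence of (6.7) below.

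*Part* (i). By localization the probability in (i) converges to a number that depends only on $d$ and $\alpha$. Apply Theorem 5.2 to the uniform distribution on $\{x\in[0,1]^d,\ 0\le y\le1+\sum x_j\}$, with $\nu$ uniform. Every interior point is regular, so by bounded convergence that number is at most $\alpha$.

*Parts* (ii) *and* (iii). Define the *depth* of $(u,v)$ to be $u_1+\cdots+u_d-v$. The part of the half-space that dominates a point of depth $h$ is a simplex of volume $h^D/D!$. In particular $P(T>h)=\exp(-h^D/D!)$.

Let $\mathcal A_t=\{u\succeq0,\ v\le t\}$. The part of this cone with depth at most $h$ has volume $(h+t)_+^D/D!$. By Mecke's formula,

$$E\{K(t)\}=\int_0^\infty\frac{(h+t)_+^d}{d!}\,e^{-h^D/D!}\,dh=E\{(1+t/T)_+^d\}.\tag{6.6}$$

Since $P(Z_1\le-t)\le E\{K(-t)\}$, integration over $t>0$ gives $E\max(-Z_1,0)\le E(T)/D$.

Now take $t>0$. Let $z_j$ be the $j$th shallowest point of $\mathcal Q$ in $\mathcal A_t$, and let $H_j$ be its depth. Then $\Gamma_j=\{(H_j+t)^D-t^D\}/D!$ has the gamma distribution with shape $j$ and unit scale. Put $T_j=(D!\,\Gamma_j)^{1/D}$. Since $D\ge2$,

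$$H_j=(T_j^D+t^D)^{1/D}-t\le(T_j^2+t^2)^{1/2}-t=T_j\exp\{-\operatorname{arsinh}(t/T_j)\}.$$

So the simplex that dominates $z_j$ has volume at most $\Gamma_j\exp\{-D\operatorname{arsinh}(t/T_j)\}$. It consists of points shallower than $z_j$.

Given $z_j$, the process outside $\mathcal A_t$ is still Poisson, and the $j-1$ shallower points inside $\mathcal A_t$ are uniformly distributed on a set of volume $\Gamma_j$. The conditional expected number of points dominating $z_j$ is therefore at most $1+(j-1)/\Gamma_j$ times the volume of the simplex. If none of $z_1,\dots,z_k$ is dominated, then $Z_k\le t$. Hence

$$P(Z_k>t)\le\sum_{j=1}^kE\big[(\Gamma_j+j-1)\exp\{-D\operatorname{arsinh}(t/T_j)\}\big].\tag{6.7}$$

Take $k=1$ and integrate over $t$. Since $T_1$ is distributed as $T$, and $E(\Gamma_1T_1)=(1+D^{-1})E(T)$,

$$E\max(Z_1,0)\le E(\Gamma_1T_1)\int_0^\infty e^{-Da}\cosh a\,da=\frac{D+1}D\,E(T)\,\frac D{D^2-1}=\frac{E(T)}d.$$

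This completes (ii). For (iii), put $t=cE(T)/d$. Then

$$\frac{Dt}{T_j}=c\,\frac Dd\,\frac{E(\Gamma_1^{1/D})}{\Gamma_j^{1/D}}\to c\qquad(d\to\infty).$$

By dominated convergence the right side of (6.7) tends to $\sum_{j\le k}(2j-1)e^{-c}=k^2e^{-c}$.

*Part* (iv). Let $d=1$ and scan $\mathcal Q$ from left to right. Suppose the current gap between frontier and FDH is $R$. The next boundary point occurs when the gap has grown to $S$, where $(S^2-R^2)/2$ is standard exponential, and that point is uniformly distributed across the gap. [The gap is the Rayleigh process of Evans, Pitman and Winter (2006).] Thus

$$S_1^2=T^2+2E_1,\quad R_1=S_1V_1,\quad Z_1=S_1-R_1-T,$$
$$S_2^2=R_1^2+2E_2,\quad Z_2-Z_1=S_2(1-V_2),$$

where $T^2/2$, $E_1$ and $E_2$ are standard exponential, $V_1$ and $V_2$ are uniform on $(0,1)$, and all five are independent.

The variable $S_1$ has density $\frac12s^3e^{-s^2/2}$, and $T^2/S_1^2$ is uniform and independent of $S_1$. It follows that

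$$E(S_1)=\tfrac34\sqrt{2\pi},\qquad E(Z_1)=-\tfrac18\sqrt{2\pi},\qquad E(Z_1^2)=\tfrac23,\qquad E\{(Z_2-Z_1)^2\}=\tfrac{10}9.$$

Put $G(r)=\int_r^\infty e^{-s^2/2}\,ds$. Then $R_1$ has density $\frac12\{re^{-r^2/2}+G(r)\}$, and $E(S_2\mid R_1=r)=\mu(r)=r+e^{r^2/2}G(r)$. Writing $G(r)=r\int_1^\infty e^{-r^2a^2/2}\,da$, we find that

$$\int_0^\infty e^{r^2/2}G(r)^2\,dr=\sqrt{\frac\pi2}\int_1^\infty\!\!\int_1^\infty\frac{da\,db}{(a^2+b^2-1)^{3/2}}=\sqrt{\frac\pi2}\int_1^\infty\frac{da}{a(a+1)}=\sqrt{\frac\pi2}\,\log2.$$

Also $E(R_1)=\frac38\sqrt{2\pi}$ and $\int_0^\infty rG(r)\,dr=\frac14\sqrt{2\pi}$. Therefore

$$E(Z_2-Z_1)=\tfrac12E(S_2)=\tfrac18\sqrt{2\pi}\,(2+\log2),$$

and so $E(Q)=0$.

Next, $E(Z_1\mid S_1,R_1)=\frac13S_1-R_1$. Hence

$$2E\{Z_1(Z_2-Z_1)\}=\int_0^\infty\Big\{\tfrac13(1-r^2)e^{-r^2/2}-\tfrac12rG(r)\Big\}\mu(r)\,dr=\frac\pi4-\frac{14}9.$$

Here we used $\int_0^\infty G=1$, $\int_0^\infty r^2G=\frac23$ and $\int_0^\infty re^{r^2/2}G^2=2-\frac\pi2$, each obtained by integration by parts. This gives $E(Q^2)$.

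Finally, let $\zeta$ be the least abscissa of a point of $\mathcal Q$ with $v>0$. The variables $T$ and $\zeta$, and the part of $\mathcal Q$ in $\{u>0,\ v<0\}$, are independent, because they depend on disjoint regions. Also $\zeta$ has the same law as $T$. The count $K(0)$ is the number of records among the points in the rectangle $(0,\zeta)\times(-T,0)$. The probability that this rectangle contains $m$ points is

$$\frac1{m!}\int_0^\infty\!\!\int_0^\infty(ab)^{m+1}e^{-(a+b)^2/2}\,da\,db=\frac{(m+1)\,(m+1)!}{(2m+3)!!}.$$

The number of records among $m$ such points has generating function $z(z+1)\cdots(z+m-1)/m!$, which completes the proof.

## REFERENCES

BĂDIN, L. and SIMAR, L. (2009). A bias-corrected nonparametric envelopment estimator of frontiers. *Econometric Theory* **25** 1289–1318.

CAI, T. T., LOW, M. and MA, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* **109** 1054–1070.

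CALAFIORE, G. C. (2026). Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355.

DAOUIA, A., FLORENS, J.-P. and SIMAR, L. (2010). Frontier estimation and extreme value theory. *Bernoulli* **16** 1039–1063.

DENG, H., HAN, Q. and ZHANG, C.-H. (2021). Confidence intervals for multiple isotonic regression and other monotone models. *Ann. Statist.* **49** 2021–2052.

DIACONIS, P., GRAHAM, R. and HOLMES, S. P. (2001). Statistical problems involving permutations with restricted positions. In *State of the Art in Probability and Statistics* 195–222. IMS, Beachwood, OH.

EFRON, B. (1965). The convex hull of a random set of points. *Biometrika* **52** 331–343.

EFRON, B. and PETROSIAN, V. (1992). A simple test of independence for truncated data with applications to redshift surveys. *Astrophys. J.* **399** 345–352.

EVANS, S. N., PITMAN, J. and WINTER, A. (2006). Rayleigh processes, real trees, and root growth with re-grafting. *Probab. Theory Related Fields* **134** 81–126.

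FREDMAN, M. L. and TARJAN, R. E. (1987). Fibonacci heaps and their uses in improved network optimization algorithms. *J. ACM* **34** 596–615.

HALL, P. and PARK, B. U. (2002). New methods for bias correction at endpoints and boundaries. *Ann. Statist.* **30** 1460–1479.

JEONG, S.-O. and SIMAR, L. (2006). Linearly interpolated FDH efficiency score for nonconvex frontiers. *J. Multivariate Anal.* **97** 2141–2161.

KOROSTELEV, A. P., SIMAR, L. and TSYBAKOV, A. B. (1995). Efficient estimation of monotone boundaries. *Ann. Statist.* **23** 476–489.

PARK, B. U., SIMAR, L. and WEINER, C. (2000). The FDH estimator for productivity efficiency scores: Asymptotic properties. *Econometric Theory* **16** 855–877.

REISS, M. and SELK, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* **23** 1022–1055.

SIMAR, L. and WILSON, P. W. (2011). Inference by the $m$ out of $n$ bootstrap in nonparametric frontier models. *J. Productivity Anal.* **36** 33–53.

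VOVK, V., GAMMERMAN, A. and SHAFER, G. (2005). *Algorithmic Learning in a Random World.* Springer, New York.
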